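# Non-Zero-Locator Codes Can Prove Distance $n^{1-\varepsilon}$ Where the BCH, Hartmann–Tzeng, Roos and Shift Bounds Stay Bounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every prime power $q$ and every $\varepsilon>0$, we construct an infinite family of $q$-ary cyclic codes, with rate tending to one, for which the non-zero-locator bound of Zeh and Bezzateev is at least $n^{1-\varepsilon}$, where $n$ is the length. On the same codes the BCH, Hartmann–Tzeng, Roos and shift bounds stay below a constant that depends only on $q$ and $\varepsilon$. For fixed $q$ and $\varepsilon$, the codes are found in polynomial time and are decoded up to half the proved distance in quasi-linear time.

Related codes over the splitting field have the same decoder, although they have no error-correcting pair for more than a constant number of errors. Singer difference sets give explicit examples with a smaller exponent.

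## I. Introduction

The minimum distance of a cyclic code is usually bounded by finding additive structure in its defining set. The BCH bound [1], [2] needs an arithmetic progression, and the Hartmann–Tzeng (HT) bound [3] a sum of two progressions. The bounds of Roos [4], [5] allow more summands and some gaps. The shift bound of van Lint and Wilson [6] uses triangular arrays of sums. Error-correcting pairs [7], [8] turn such structure into decoders. The BCH, HT and Roos bounds are still the tools of current constructions [9], [10]. The square-root bound is of a different kind, and a decoder for quadratic residue codes up to half of it appeared recently [11].

Zeh and Bezzateev [12], extending [13], fill the gaps of the defining set with the zeros of a second cyclic code, the *non-zero-locator code*. A decoder is given in [14], and the link to product codes in [15]. With the parity check and Reed–Solomon locators of [12], the value obtained from an HT pattern is at most the square of the BCH bound. The paper [12] ends by asking for which codes the method gives a good bound.

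We show that the method can prove an almost linear distance when the classical bounds give only a constant. Our results are as follows.

1. For fixed $q$ and $\varepsilon>0$, and for every large prime $s$, there is a $q$-ary cyclic code of length $n=(q^s-1)/(q-1)$ and rate $1-o(1)$ whose non-zero-locator bound is at least $n^{1-\varepsilon}$. Its BCH, HT, Roos and shift bounds are $O(1)$ (Theorem 5 and Corollary 1). The Roos bound may be iterated, as in Theorem 1.
2. The decoder replaces the missing syndromes by zeros and solves one ordinary key equation. It also works for a supercode over $\mathbb F_{q^s}$ that has no error-correcting pair for more than $O(1)$ errors. For the $q$-ary code itself we exclude only pairs of cyclic codes.
3. The defining sets contain no sum of an $h$-set and a $288h^6$-set, and for fixed $q$ and $h$ the proved distance is $n^{1-O(\log h/h)}$. No such defining set allows a distance above $O(n^{1-1/h})$ (Proposition 3).

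Large distance without additive structure is not surprising in itself. For prime length and large characteristic it follows from Chebotarev's theorem (see [16]). Here it comes over any fixed alphabet, with an algebraic certificate and a fast decoder. We know of no earlier family with these properties and a bounded shift bound.

Three ideas come from elsewhere. The weight estimate for our locator is the computation behind the $p$-rank of projective planes [17]. Random polynomials were used by Bukh [18] to avoid complete bipartite graphs. Low-rank matrices with forbidden patterns are studied in [19], [20], and Haviv [20] uses them to bound the minrank of the complementary graph from below, which is the analogue for graphs of the argument in [12]. For cyclic codes over a fixed field, the defining set must also be closed under multiplication by $q$. Lemmas 1 and 2 show that this closure creates no large sumset.

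Section II recalls the known bounds. Section III defines the locator and gives the decoder. Section IV contains the two constructions and their limits, and Section V concludes.

## II. Preliminaries

Let $\gcd(n,q)=1$, and let $\alpha\in\mathbb F_{q^s}$ have order $n$. A cyclic code $\mathcal C$ of length $n$, dimension $k\ge 1$ and minimum distance $d$ has the defining set
$$D_{\mathcal C}=\{j\in\mathbb Z_n : c(\alpha^j)=0\text{ for all }c(x)\in\mathcal C\}.$$
Over $\mathbb F_q$, the defining sets are the unions of cyclotomic cosets $M_j=\{jq^i: i\ge0\}$. Over $\mathbb F_{q^s}$, every subset of $\mathbb Z_n$ is a defining set. We write $I+J=\{i+j: i\in I,\ j\in J\}$.

Repeated application of [5, Theorem 2] gives the following statement.

**Theorem 1 (Roos Bound, [4], [5]).** *Let $A_1,\dots,A_m\subseteq\mathbb Z_n$ be nonempty. Put $\delta_0=2$ and $\delta_i=\delta_{i-1}+|A_i|-1$. Suppose that each $A_i$ lies in a progression with step coprime to $n$ and at most $|A_i|+\delta_{i-1}-2$ terms. If $A_1+\dots+A_m\subseteq D_{\mathcal C}$, then $d\ge\delta_m$.*

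By the *Roos bound of $\mathcal C$* we mean the largest such $\delta_m$. The case $m=1$ is the BCH bound, and two full progressions give the HT bound. An upper estimate for the Roos bound therefore covers all three.

For $Z\subsetneq\mathbb Z_n$, the *independent sets* of [6] are generated from the empty set by two rules. A translate of an independent set is independent. If $A\subseteq Z$ is independent and $x\notin Z$, then $A\cup\{x\}$ is independent. Let $\sigma(Z)$ be the largest size of an independent set. A word whose zero set is exactly $Z$ has weight at least $\sigma(Z)$. The *shift bound of $\mathcal C$* is the minimum of $\sigma(Z)$ over the zero sets of the nonzero codewords. The generator polynomial shows that it is at most $\sigma(D_{\mathcal C})$.

A *$t$-error-correcting pair* [7], [8] for $\mathcal C$ consists of linear codes $\mathcal A,\mathcal B$ of length $n$ over an extension field such that
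$$\mathcal A*\mathcal B\perp\mathcal C,\qquad \dim\mathcal A>t,\qquad d(\mathcal B^\perp)>t,\qquad d(\mathcal A)+d>n.$$
Here $*$ is the coordinatewise product.

**Definition 1 (Non-Zero-Locator Code, [12]).** Let $\mathcal L$ be a cyclic code of length $n_\ell$ over an extension of $\mathbb F_q$, with $\gcd(n,n_\ell)=1$, and let $\beta$ have order $n_\ell$. Then $\mathcal L$ is a *non-zero-locator code* of $\mathcal C$ with parameters $e$ and $\mu$ if
$$c(\alpha^{e+j})\,a(\beta^j)=0\qquad(0\le j\le\mu-2)$$
for all $c(x)\in\mathcal C$ and $a(x)\in\mathcal L$.

**Theorem 2 (Non-Zero-Locator Bound, [12]).** *If such a code $\mathcal L$ contains a word $a(x)$ of weight $w\ge1$, then*
$$d\ge d^*:=\lceil\mu/w\rceil .$$

*Proof.* The sequence $c(\alpha^{e+j})a(\beta^j)$ is a sum of $w\cdot\mathrm{wt}(c)$ nonzero geometric sequences. Their ratios $\alpha^i\beta^l$ are distinct because $\gcd(n,n_\ell)=1$. For $c\neq0$, the Vandermonde determinant shows that the sequence cannot have $w\cdot\mathrm{wt}(c)$ consecutive zeros. ∎

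In [12], $w$ is the minimum distance of $\mathcal L$. We compute $d^*$ from one particular word, so our lower estimates also hold for that choice.

## III. The Trace Locator Code

We need a word of low weight whose values $a(\beta^j)$ are zero outside a sparse, irregular set. In positive characteristic, the indicator function of a trace equation is such a word.

Let $Q=q^r$ and $n_\ell=Q^h-1$. Let $\beta$ be a primitive element of $\mathbb F_{Q^h}$, and let $\mathrm{Tr}$ be the trace from $\mathbb F_{Q^h}$ to $\mathbb F_Q$.

**Definition 2 (Trace Locator Code).** For $f(x)\in\mathbb F_{Q^h}[x]$, put
$$b(x)=\sum_{i=0}^{h-1}f(x)^{Q^i},\qquad a(x)=1-b(x)^{Q-1}\bmod (x^{n_\ell}-1).$$
The *trace locator code* $\mathcal L_f$ is the cyclic code of length $n_\ell$ over $\mathbb F_{Q^h}$ generated by $a(x)$.

Since $b(\beta^j)=\mathrm{Tr}\,f(\beta^j)$ lies in $\mathbb F_Q$, we have
$$a(\beta^j)=\begin{cases}1&\text{if }\mathrm{Tr}\,f(\beta^j)=0,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

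Suppose that $f$ has at most $L$ terms. Raising a polynomial to a power of $q$ does not change its number of terms. Hence $b$ and each $b^{q^i}$ have at most $hL$ terms. The factorization $b^{Q-1}=\prod_{i=0}^{r-1}(b^{q^i})^{q-1}$ gives
$$w=\mathrm{wt}(a)\le 1+(hL)^{(q-1)r}.\tag{2}$$
If $L$ is polynomial in $h$, the exponent of $Q$ in (2) grows only like $\log h$, while the length $n_\ell$ is about $Q^h$.

For $N\le n$, define
$$T=\{0\le j<N:\mathrm{Tr}\,f(\beta^j)=0\},\qquad D=\bigcup_{j\in T}M_j\subseteq\mathbb Z_n.\tag{3}$$
Let $\widetilde{\mathcal C}$ be the cyclic code of length $n$ over $\mathbb F_{q^s}$ with defining set $T$. Its subfield subcode $\mathcal C=\widetilde{\mathcal C}\cap\mathbb F_q^n$ has defining set $D$.

**Theorem 3 (Minimum Distance and Decoding).** *Let $\gcd(n,Q^h-1)=1$ and $T\ne\emptyset$. Then $\mathcal L_f$ is a non-zero-locator code of $\widetilde{\mathcal C}$ and of $\mathcal C$, and*
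$$d^*=\left\lceil\frac{N+1}{w}\right\rceil\ge\frac{N+1}{1+(hL)^{(q-1)r}}.$$
*Given $T$ and one nonzero term of $a(x)$, both codes can be decoded from $\lfloor(d^*-1)/2\rfloor$ errors with $n(\log n)^{O(1)}$ operations in $\mathbb F_{q^s}(\beta)$.*

*Proof.* By (1), Definition 1 holds with $e=0$ and $\mu=N+1$. The bound follows from Theorem 2 and (2).

The decoder specializes that of [14]. Let $R(x)=c(x)+E(x)$ be received, where $E$ has weight $\tau\le\lfloor(d^*-1)/2\rfloor=\lfloor N/(2w)\rfloor$. For $0\le j<N$, put $S_j=R(\alpha^j)$ if $j\in T$, and $S_j=0$ otherwise. By (1), $S_j=E(\alpha^j)a(\beta^j)$ in both cases. Therefore
$$\sum_{j=0}^{N-1}S_jx^j\equiv\sum_{i,l}\frac{E_i\,a_l}{1-x\alpha^i\beta^l}=\frac{\Omega(x)}{\Lambda(x)}\pmod{x^N},$$
where $\Omega$ and $\Lambda$ are coprime and $\deg\Omega<\deg\Lambda=\tau w\le N/2$. The Euclidean algorithm recovers this fraction from the $S_j$.

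Fix $l$ with $a_l\ne0$, and put $X_i=\alpha^i\beta^l$. Position $i$ is in error exactly when $\Lambda(X_i^{-1})=0$, and then
$$E_i=-\frac{X_i\,\Omega(X_i^{-1})}{a_l\,\Lambda'(X_i^{-1})}.$$
Fast multipoint evaluation and the fast Euclidean algorithm [21] give the stated cost. ∎

## IV. Beating the Roos and Shift Bounds Using a Trace Locator Code

### A. Defining Sets Without Large Sumsets

**Definition 3 (Free Set).** Let $2\le h\le K$. A subset of $\mathbb Z_n$ is *$(h,K)$-free* if it contains no sumset $I+J$ with $|I|=K$ and $|J|=h$.

This property limits both the Roos bound and the shift bound. It is invariant under multiplication by units, so it does not depend on the choice of $\alpha$.

**Proposition 1 (Classical Bounds).** *If $D_{\mathcal C}$ is $(h,K)$-free, then the shift bound of $\mathcal C$ is less than $h+K$, and the Roos bound is at most $hK(K+h^2)$. If $h=K=2$, both are at most $3$.*

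*Proof.* Put $Z=D_{\mathcal C}$. By induction on the two rules, every independent set can be ordered as $x_1,\dots,x_\sigma$ so that, for suitable $y_1,\dots,y_\sigma$,
$$x_i+y_j\in Z\quad(i<j),\qquad x_j+y_j\notin Z.$$
Indeed, a new element receives $y=0$, and a translation by $c$ subtracts $c$ from every $y_j$. These conditions force the $y_j$ to be distinct. If $\sigma\ge h+K$, then $Z$ contains $\{x_1,\dots,x_h\}+\{y_{h+1},\dots,y_{h+K}\}$, which is excluded.

Now take $A_1,\dots,A_m$ as in Theorem 1, and put $B_i=A_1+\dots+A_i$, with $B_0=\{0\}$. Theorem 1 and the Singleton bound, applied to the code over $\mathbb F_{q^s}$ with defining set $B_i$, give $\delta_i\le|B_i|+1$. We may therefore assume $|B_m|\ge h$.

Let $i$ be the first index with $|B_i|\ge h$. Freeness gives $|A_{i+1}+\dots+A_m|<K$. Also $\delta_{i-1}\le h$, so $A_i$ misses at most $h-2$ terms of its progression. Each missing term lies in at most $h$ blocks of $h$ consecutive terms. Hence at least $|A_i|-h^2$ such blocks lie inside $A_i$. Their union is the sum of an $h$-set and the set of their first terms. A translate of $A_i$ lies in $Z$, so $|A_i|<K+h^2$. Thus
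$$\delta_m\le 1+|B_{i-1}|\,|A_i|\,|A_{i+1}+\dots+A_m|\le hK(K+h^2).$$

If $h=K=2$, at most one $A_i$ has more than one element, and it is a full progression. It has at most two terms, because $\{0,u,2u\}=\{0,u\}+\{0,u\}$. So $\delta_m\le3$. ∎

**Proposition 2 (Error-Correcting Pairs).** *Let $D_{\mathcal C}$ be $(h,K)$-free, and let $t\ge K$. Then $\mathcal C$ has no $t$-error-correcting pair of cyclic codes. If moreover $D_{\mathcal C}\subseteq[0,n/2)$, then $\mathcal C$ has no $t$-error-correcting pair at all, over any extension field.*

*Proof.* Suppose that $(\mathcal A,\mathcal B)$ is a pair, and extend scalars to an algebraically closed field. Then $\mathcal C^\perp$ consists of the vectors $(P(\alpha^i))_i$, where $P$ is a polynomial with all exponents in $D_{\mathcal C}$. Any $t$ coordinates of $\mathcal B$ are linearly independent, so $\dim\mathcal B\ge t$.

If $\mathcal A$ and $\mathcal B$ are cyclic, they are spanned by evaluations of monomials. The sum of their two sets of exponents lies in $D_{\mathcal C}$, which contradicts freeness.

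Now let $D_{\mathcal C}\subseteq[0,n/2)$, and let the pair be arbitrary. For $u\in\mathcal A$ and $v\in\mathcal B$, let $P_{u,v}$ be the polynomial that represents $u*v$. Choose $u_0\in\mathcal A$ of weight greater than $t$. Choose $v_0\in\mathcal B$ of weight $n$, which is possible because the field is infinite and no coordinate vanishes on $\mathcal B$. Then
$$P_{u,v_0}\,P_{u_0,v}=P_{u_0,v_0}\,P_{u,v},\tag{4}$$
since both sides have degree less than $n$ and agree at all $\alpha^i$.

The space $U=\{P_{u,v_0}:u\in\mathcal A\}$ has dimension greater than $t$. The space $V=\{P_{u_0,v}:v\in\mathcal B\}$ has dimension at least $t$. Let $I$ and $J$ be the sets of degrees of the nonzero elements of $U$ and $V$. Then $|I|=\dim U$ and $|J|=\dim V$. By (4), $I+J-\deg P_{u_0,v_0}\subseteq D_{\mathcal C}$, which is again a contradiction. ∎

### B. A Singer Difference Set as Defining Set

Let $q=2$, $r\ge2$, $Q=2^r$ and $N=Q^2+Q+1$. In Definition 2, take $f(x)=x$ and the trace from $\mathbb F_{Q^3}$. The set $T$ in (3) is then a Singer difference set [22]. It has $Q+1$ elements, and every nonzero residue modulo $N$ is a difference of two of them in exactly one way.

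We use $T$ at a different length. Let $s$ be the least prime greater than $2r+1$, and let $n=2^s-1$.

**Theorem 4 (Explicit Codes).** *For these parameters, the codes $\widetilde{\mathcal C}$ and $\mathcal C$ satisfy*
$$d^*\ge\frac{4^r+2^r+2}{3^r+1}>\Big(\frac43\Big)^r,$$
*which exceeds $n^{0.207}$ for large $r$. In addition:*

1. *The code $\widetilde{\mathcal C}$ over $\mathbb F_{2^s}$ has redundancy $2^r+1$. Its Roos and shift bounds are at most $3$, and it has no $t$-error-correcting pair for $t\ge2$.*
2. *The binary code $\mathcal C$ has redundancy at most $s(2^r+1)$. Its defining set is $(2s,2s^2)$-free, so its Roos and shift bounds are $(\log n)^{O(1)}$.*

*Proof.* Since $s\nmid3r$, we have $\gcd(n,Q^3-1)=1$. Theorem 3 with $hL=3$ gives the bound on $d^*$. The prime number theorem gives $s=(2+o(1))r$, and $\frac12\log_2(4/3)>0.207$.

We have $n\ge2N$. Two differences of elements of $T$ that agree modulo $n$ therefore agree as integers, and hence modulo $N$. So $T$ is $(2,2)$-free in $\mathbb Z_n$. Propositions 1 and 2 give part 1.

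For part 2, fix $J$ with $|J|=2s$. The set $D$ is the union of the $s$ sets $2^lT$, each of which is $(2,2)$-free. If $i+J\subseteq D$, assign to each element of $i+J$ an index $l$ such that $2^lT$ contains it. At least $s$ pairs of elements then share an index. A given pair from $J$ and a given $l$ occur for at most one $i$. The number of such $i$ is therefore at most $\binom{2s}{2}<2s^2$. ∎

**Example 1 (Singer Codes).** Table I lists three of the codes $\widetilde{\mathcal C}$. The second one corrects five errors by the decoder of Theorem 3, although no nonzero difference occurs twice in its defining set.

*Table I. Codes over $\mathbb F_{2^s}$ from Theorem 4.*

| $r$ | $n$ | $n-k$ | BCH, HT, Roos, shift | $d^*$ at least |
|---|---|---|---|---|
| 5 | $2^{13}-1$ | 33 | $\le 3$ | 5 |
| 8 | $2^{19}-1$ | 257 | $\le 3$ | 11 |
| 14 | $2^{31}-1$ | 16385 | $\le 3$ | 57 |

### C. A Random Polynomial in the Trace Locator Code

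We now raise the exponent to $1-\varepsilon$ and keep the classical bounds constant over $\mathbb F_q$ itself. Let $q$ be any prime power, let $s>q$ be prime, and let $h$ be an integer, with
$$n=\frac{q^s-1}{q-1},\qquad 3\le h\le\frac{s}{4\log_q s}.\tag{5}$$
Put
$$r=\lceil2s/h\rceil,\qquad Q=q^r,\qquad N=\lceil n/2\rceil,\qquad L=5h^2.$$
It follows from (5) that
$$s\ge13,\qquad h\le s/4,\qquad q^{s/3}\ge s^4,\qquad Q\ge s^8,\qquad Q^h>n^2.\tag{6}$$

We have $\gcd(n,q-1)=\gcd(s,q-1)=1$. Since $\gcd(q^i-1,q^s-1)=q-1$ when $s\nmid i$,
$$q^i-1\text{ is a unit of }\mathbb Z_n\text{ whenever }s\nmid i.\tag{7}$$
In particular, every nonzero cyclotomic coset has exactly $s$ elements. As $r,h<s$, (7) also gives $\gcd(n,Q^h-1)=1$.

The first lemma involves no randomness. It says that a coset of elements of large order meets a nontrivial translate of a coset in few points.

**Lemma 1 (Translates of Cosets).** *Let $c,c',\Delta\in\mathbb Z_n$ be nonzero, and let $c$ have additive order greater than $Q^{1/3}$. Then at most $18h^2$ elements $x\in M_c$ satisfy $x+\Delta\in M_{c'}$.*

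*Proof.* These elements correspond to the pairs $(u,v)\in\{0,\dots,s-1\}^2$ with
$$q^uc+\Delta\equiv q^vc'\pmod n.\tag{8}$$
Distinct solutions differ in both coordinates. Put $\lambda=\lfloor r/6\rfloor+1$, so that $\lambda>s/(3h)$. The pairs are covered by $9h^2$ boxes of size $\lambda\times\lambda$. We show that no box contains three solutions.

Suppose that one does. After multiplying $c$ and $c'$ by powers of $q$, we have solutions $(u_i,v_i)$, $i=1,2,3$, with $0\le u_i,v_i<\lambda$ and $u_1<u_2<u_3$. Consider the integer points $P_i=(q^{u_i},q^{v_i})$.

The matrix with rows $(q^{u_i},q^{v_i},1)$ annihilates $(c,-c',\Delta)^{\mathsf T}$ modulo $n$. Its determinant therefore annihilates $c$. The absolute value of this determinant is twice the area of the triangle $P_1P_2P_3$, so it is at most $q^{2\lambda-2}\le Q^{1/3}$. Hence the determinant is zero, and the three points lie on a line in the real plane.

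Suppose that the line has negative slope. Write $P_2=\theta P_1+(1-\theta)P_3$ with $0<\theta<1$. From $q^{u_3}\ge2q^{u_2}$ we get $\theta>1/2$. From $q^{v_1}\ge2q^{v_2}$ we get $\theta<1/2$. This is impossible.

So the slope is positive. Put $A=u_2-u_1$, $A'=u_3-u_1$, $B=v_2-v_1$ and $B'=v_3-v_1$. Then $0<A<A'$ and $0<B<B'$, and collinearity reads
$$(q^{A'}-1)(q^B-1)=(q^A-1)(q^{B'}-1).$$
If $A<B$, the two sides are congruent to $1$ and to $1-q^A$ modulo $q^{A+1}$, which is impossible. The case $B<A$ is symmetric, so $A=B$. Comparing (8) for the first two solutions now gives $(q^A-1)\Delta\equiv0$. Since $0<A<s$, (7) yields $\Delta=0$, a contradiction. ∎

Choose $f$ uniformly among the polynomials of degree less than $L$ over $\mathbb F_{Q^h}$, and define $T$ and $D$ by (3). The points $\beta^j$, $0\le j<N$, are distinct by (6). By interpolation, any $L$ of the events $j\in T$ are independent, and each has probability $1/Q$. A coset lies in $D$ only if one of its at most $s$ elements lies in $T$. Thus, for $\nu\le L$ distinct cosets,
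$$\Pr[\text{all }\nu\text{ cosets lie in }D]\le(s/Q)^\nu.\tag{9}$$
For $J\subseteq\mathbb Z_n$, put $I(J)=\{i\in\mathbb Z_n:i+J\subseteq D\}$.

**Lemma 2 (Few Cosets).** *With probability at least $1-Q^{-h^2/2}$, for every $J$ with $|J|=h$, the set $I(J)+J$ meets fewer than $4h^2$ cosets.*

*Proof.* Fix $J$, and call a translate $i+J$ a *row*. Call $(i_1,\dots,i_m)$ a *chain* if:

- each row $i_l+J$ meets a coset that no earlier row meets;
- the first $m-1$ rows together meet fewer than $4h^2$ cosets;
- all $m$ rows together meet $\nu\ge4h^2$ cosets.

This notion does not depend on $f$. If the assertion fails for $J$, greedy selection gives a chain whose rows all lie in $D$.

Every chain has $\nu<4h^2+h\le L$. Put $\eta=sQ^{-3/4}$, so that $\eta\le s^{-5}$ by (6). By (9), the rows of a given chain lie in $D$ with probability at most
$$(s/Q)^\nu=Q^{-\nu/4}\eta^\nu\le Q^{-h^2}\eta^\nu.\tag{10}$$

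We sum $\eta^\nu$ over the chains, one row at a time. Suppose that the rows chosen so far meet fewer than $4h^2$ cosets. Let $\nu(i)$ be the number of new cosets met by $i+J$. If $\nu(i)<h$, one of two things happens.

- Some element of $i+J$ lies in an old coset. This leaves at most $4h^3s$ values of $i$.
- We have $i+j=q^l(i+j')$ for distinct $j,j'\in J$ and some $0<l<s$. By (7), this leaves at most $h^2s$ values of $i$.

With (6), we obtain
$$\sum_{i:\,\nu(i)\ge1}\eta^{\nu(i)}\le n\eta^h+5h^3s\,\eta\le(sQ^{-1/4})^h+5h^3s^{-4}<\frac12.$$
The sum of $\eta^\nu$ over the chains of length $m$ is therefore at most $2^{-m}$, and the sum over all chains is at most $1$. By (10), the assertion fails for $J$ with probability at most $Q^{-h^2}$. There are at most $n^h<Q^{h^2/2}$ sets $J$. ∎

The two lemmas give the main theorem.

**Theorem 5 (Separation over a Fixed Alphabet).** *Let $q$ be a prime power, let $s>q$ be prime, and let $n$ and $h$ satisfy (5). With probability at least $1-4/s^2$ over $f$, the $q$-ary cyclic code $\mathcal C$ with defining set $D$ has the following properties.*

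1. *Its redundancy is at most $n^{1-1/h}$.*
2. *The code $\mathcal L_f$ is a non-zero-locator code of $\mathcal C$ and of $\widetilde{\mathcal C}$, with*
$$d^*\ge n^{\,1-12(q-1)(\log_q h)/h}.$$
3. *The set $D$ is $(h,288h^6)$-free.*

*Proof.* We exclude three events.

First, $|T|$ has mean $N/Q$ and variance at most $N/Q$. By Chebyshev's inequality, $0<|T|<2N/Q$ fails with probability at most $Q/N$. Since $Q\le q^{2s/3+1}$ and $N\ge q^{s-1}/2$, this is at most $2q^{2-s/3}\le2/s^2$.

Second, at most $Q^{2/3}$ elements of $\mathbb Z_n$ have additive order at most $Q^{1/3}$. They form a union of cosets, so $D$ contains one of them only if $T$ does. This has probability at most $Q^{-1/3}\le1/s^2$.

Third, the assertion of Lemma 2 fails with probability at most $1/s^2$.

Assume that none of these events occurs. Then, by (6),
$$|D|\le s|T|\le 2sn/Q\le nQ^{-1/2}\le n^{1-1/h}.$$
This is part 1.

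For part 2, Theorem 3 applies and gives
$$d^*\ge\frac{n}{4\,(5h^3)^{(q-1)r}}.$$
Put $X=h^{(\log_qn)/h}=n^{(\log_qh)/h}$. We have $5h^3\le h^{9/2}$, $r\le9s/(4h)$ and $s\le\frac{13}{12}\log_qn$. Hence $(5h^3)^r\le X^{11}$. Also $(\log_qn)/h>3$, so $X>4$. It follows that $d^*\ge nX^{-12(q-1)}$.

For part 3, let $|J|=h$, and fix distinct $j,j'\in J$. To each $i\in I(J)$ assign the pair of cosets that contain $i+j$ and $i+j'$. By Lemma 2, fewer than $16h^4$ pairs occur. All elements of $D$ have order greater than $Q^{1/3}$, and in particular they are nonzero. So Lemma 1, with $\Delta=j'-j$, shows that each pair comes from at most $18h^2$ values of $i$. Hence $|I(J)|<288h^6$. ∎

The constants have not been optimized, and part 2 is informative only for large $h$.

**Corollary 1.** *Fix a prime power $q$ and $\varepsilon>0$. There is a constant $\kappa=\kappa(q,\varepsilon)$ such that, for every sufficiently large prime $s$, a $q$-ary cyclic code $\mathcal C$ of length $n=(q^s-1)/(q-1)$ with the following properties can be found deterministically in time polynomial in $n$.*

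1. *Its rate is $1-o(1)$, and it has a non-zero-locator code with $d^*\ge n^{1-\varepsilon}$.*
2. *It is decoded from $\lfloor(d^*-1)/2\rfloor$ errors with $n(\log n)^{O(1)}$ operations in $\mathbb F_q$.*
3. *Its BCH, HT, Roos and shift bounds are at most $\kappa$. It has no $t$-error-correcting pair of cyclic codes for $t\ge\kappa$.*

*The supercode $\widetilde{\mathcal C}$ over $\mathbb F_{q^s}$ has the same properties, and it has no $t$-error-correcting pair of any kind for $t\ge\kappa$.*

*Proof.* Choose $h\ge3$ with $12(q-1)(\log_qh)/h\le\varepsilon$. Condition (5) holds for large $s$. Theorem 5 gives part 1. The field $\mathbb F_{q^s}(\beta)$ has degree at most $srh\le3s^2$ over $\mathbb F_q$, so Theorem 3 gives part 2.

Both $D$ and its subset $T\subseteq[0,n/2)$ are $(h,288h^6)$-free. Propositions 1 and 2 then give the remaining properties with $\kappa=10^5h^{13}$.

There are $Q^{hL}=n^{O(h^2)}$ polynomials $f$. For each of them, the conditions $T\neq\emptyset$ and $|D|\le n^{1-1/h}$ and the freeness of $D$ can be tested in time $n^{O(h)}$. The estimate for $d^*$ needs only $T\ne\emptyset$. Exhaustive search therefore finds a suitable $f$ in polynomial time. ∎

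The parameter $h$ may also grow. For fixed $q$ and $h=\lfloor s/(4\log_qs)\rfloor$, Theorem 5 and Proposition 1 give, with probability $1-o(1)$, codes of rate $1-o(1)$ with
$$d^*\ge\frac{n}{(\log n)^{O(\log\log n)}},$$
whose Roos and shift bounds are $(\log n)^{O(1)}$.

### D. Limits of the Separation

The counting argument of Kővári, Sós and Turán [23] limits the true distance of every code with a free defining set.

**Proposition 3.** *If $D_{\mathcal C}$ is $(h,K)$-free, then $d\le K^{1/h}n^{1-1/h}+h$.*

*Proof.* Count the pairs $(i,J)$ with $|J|=h$ and $i+J\subseteq D_{\mathcal C}$. This gives $n\binom{|D_{\mathcal C}|}{h}\le K\binom nh$, and hence $|D_{\mathcal C}|-h+1\le K^{1/h}n^{1-1/h}$. Now apply the Singleton bound. ∎

For fixed $q$, the loss in the exponent of Theorem 5 is thus optimal up to a factor $O(\log h)$.

Progressions of bounded length cannot be avoided either. If the zero-sequence is no longer than the code, a value $d^*\ge n^{1-\varepsilon}$ forces a progression with about $1/\varepsilon$ terms for large $n$.

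**Proposition 4.** *Let $m\ge3$, and suppose that $D_{\mathcal C}$ contains no progression with $m$ distinct terms. Then every non-zero-locator code with $\mu-1\le n$ gives*
$$d^*\le1+\tfrac32\,n^{1-1/(m-1)}.$$

*Proof.* We may assume $d^*\ge2$. Let $a(x)$ have weight $w$, and let $T$ be the set of $j\in[0,\mu-2]$ with $a(\beta^j)\ne0$. Then $e+T\subseteq D_{\mathcal C}$. Any $w$ consecutive values $a(\beta^j)$ include a nonzero one, so $|T|\ge\lfloor(\mu-1)/w\rfloor=d^*-1$.

Some residue class modulo $m-1$ contains at least $(d^*-1)/(m-1)$ elements of $T$. Write them as $\rho+(m-1)x$ with $x\in Y$, and consider the matrix
$$\Big(\prod_{i=1}^{m-2}a\big(\beta^{\rho+(m-1-i)x+iy}\big)\Big)_{x,y\in Y}.$$
Its diagonal entries are nonzero. A nonzero entry off the diagonal would give an $m$-term progression in $T$, with terms distinct modulo $n$. So the matrix has rank $|Y|$. It is an entrywise product of $m-2$ matrices of rank at most $w$, which gives $|Y|\le w^{m-2}$.

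Since $w\le n/(d^*-1)$, we obtain $(d^*-1)^{m-1}\le(m-1)n^{m-2}$. Finally, $(m-1)^{1/(m-1)}<3/2$. ∎

## V. Conclusion and Outlook

A second cyclic code can certify distance $n^{1-\varepsilon}$ over any fixed finite field, for codes on which the BCH, HT, Roos and shift bounds stay bounded. The certificate also yields a quasi-linear decoder. Any classification of the codes with a good non-zero-locator bound must therefore include defining sets that contain no large sumset.

Three questions remain open. The first is whether the factor $\log h$ between Theorem 5 and Proposition 3 can be removed. The second is to find a closed formula for a polynomial $f$ that satisfies Theorem 5. The third is whether the $q$-ary codes, like their supercodes, have no large error-correcting pair of non-cyclic codes.
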